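\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Del}[1]{#1\textrm{-}\mathsf{Del}}
\newcommand{\Ins}[1]{#1\textrm{-}\mathsf{Ins}}
\newcommand{\Hin}[1]{\mathsf{H}^{\mathsf{In}}_{#1}}

\begin{document}

\title{Minimum Input Entropy of the $k$-Deletion Channel\\
under Uniform Transmission: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-deletion channel removes $k$ symbols, at uniformly random positions,
from a transmitted sequence. The input entropy of a received sequence is the
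entropy of the transmitted sequence conditioned on it. We assume that all
transmitted sequences are equally likely. Singhvi, Sabary, Bar-Lev and Yaakobi,
correcting an analysis of Atashpendar et al., proved that for two deletions over
the binary alphabet the input entropy is minimized exactly by the constant
sequences. Both works classify the supersequences of the received sequence by
their embedding numbers. We give a proof that needs no classification: the
deletion patterns are listed as the rows of an array, the symbols of the array
are set to zero one column at a time, and convexity shows that no step raises
the entropy. The proof, including uniqueness and the minimum value, holds for
every $k\ge1$, every received length and every alphabet size. It therefore
establishes the minimization half of a conjecture of Atashpendar, Roscoe and
Ryan.
\end{abstract}

\section{Introduction}

Deletion and insertion errors occur in DNA storage and in communication without
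reliable synchronization. They are hard to analyze because many different error
patterns can turn a given input into a given output; see the survey~\cite{M09}.
The number of such patterns, called the \emph{embedding number}, depends on the
two sequences in a complicated way. As a result, some channel outputs say much
more about the input than others.

This work concerns the \emph{input entropy} of an output $\bfy$, that is, the
entropy of a uniformly distributed input given that $\bfy$ was received.
Atashpendar, Roscoe and Ryan~\cite{ARR15} conjectured that, for binary sequences
and any number $k$ of deletions, it is smallest when $\bfy$ is constant and
largest when $\bfy$ is alternating. Singhvi, Sabary, Bar-Lev and
Yaakobi~\cite{SSBY} determined its extrema for one deletion or insertion, and its
minimum for two binary deletions. The last of these results,
\cite[Theorem~9]{SSBY}, carries the technical weight of their paper. Our goal is
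a short proof of it. The proof makes no use of the assumption that there are two
deletions or two symbols, so we state the result, Theorem~\ref{thm:main}, for all
$k$ and all alphabets.

Section~\ref{sec:mot} explains the interest of the minimum, and
Section~\ref{sec:pre} fixes the notation and reviews earlier work.
Section~\ref{sec:char} contains two elementary lemmas. For completeness,
Section~\ref{sec:one} derives from them the known extrema for $k=1$.
Section~\ref{sec:all} proves the main theorem, using only the two lemmas of
Section~\ref{sec:char}. Section~\ref{sec:conc} lists what remains open.

\section{Motivation}\label{sec:mot}

Suppose that a key consists of $n$ independent uniform bits, and that an
eavesdropper sees $m$ of them, chosen at random, in order but without their
positions. This situation arose in a study of quantum key
distribution~\cite{ARR15}. The eavesdropper holds an output $\bfy$ of the channel
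with $k=n-m$ deletions, and the information leaked is $n$ minus the input entropy
of $\bfy$. The average leakage is the mutual information of the channel under a
uniform input, and the worst-case leakage is given by the minimum input entropy.
Since only a sample of the key is revealed, $k$ is large in this application. It
is thus desirable to have a proof that does not grow more complicated with $k$.

\section{Preliminaries and Problem Statement}\label{sec:pre}

Our notation largely follows~\cite{SSBY}. Let $[n]\triangleq\{1,\ldots,n\}$ and
$\Sigma_q\triangleq\{0,\ldots,q-1\}$, where $q\ge2$. Logarithms are to base two.
We put $\cF(t)\triangleq t\log t$ and $\cF(0)\triangleq0$; this function is
strictly convex on $[0,\infty)$. We write $a^j$ for $j$ copies of the symbol $a$.
A \emph{run} is a maximal block of equal consecutive symbols, and a sequence is
\emph{constant} if it has one run. The \emph{embedding number}
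$\omega_{\bfy}(\bfx)$ is the number of sets of positions whose deletion turns
$\bfx$ into $\bfy$.

Throughout, $\bfx\in\Sigma_q^n$ is the transmitted sequence,
$\bfy\in\Sigma_q^m$ is the received one, and $k,m,n\ge1$. The channel $\Del{k}$
deletes a uniformly random set of $k$ positions, so $n=m+k$. The channel
$\Ins{k}$ inserts $k$ independent uniform symbols, which occupy a uniformly
random set of output positions, so $n=m-k$. Their transition probabilities are
\[
\mathsf{Pr}_{\Del{k}}\{\bfy\mid\bfx\}=\frac{\omega_{\bfy}(\bfx)}{\binom nk},
\qquad
\mathsf{Pr}_{\Ins{k}}\{\bfy\mid\bfx\}=\frac{\omega_{\bfx}(\bfy)}{\binom mk q^k}.
\]
We always assume \emph{uniform transmission}, meaning that the input $X$ is
uniform on $\Sigma_q^n$. If $Y$ is the output, the \emph{input entropy} of $\bfy$
is $H(X\mid Y=\bfy)$. It is denoted by $\Hin{\Del{k}}(\bfy)$ or
$\Hin{\Ins{k}}(\bfy)$, according to the channel.

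\begin{problem}\label{prob}
Determine the minimum of $\Hin{\Del{k}}(\bfy)$ over $\bfy\in\Sigma_q^m$, and all
the sequences that attain it.
\end{problem}

\subsection{Related Work}

Atashpendar et al.~\cite{ABC18} treated Problem~\ref{prob} for $q=2$ and
$k\in\{1,2\}$. They expressed the embedding numbers of $\bfy$ through its run
lengths, and then led $\bfy$ to a constant sequence by repeating an
entropy-decreasing operation. Singhvi et al.~\cite{SSBY} extended the case $k=1$
to all $q$. For $k=q=2$ they corrected the enumeration of~\cite{ABC18}, which must
take alternating segments into account, and gave a new proof. It combines the
corrected enumeration with an induction on the length, two recursions for the
entropy, the case $k=1$, and an analytic estimate in an appendix.

Atashpendar, Mestel, Roscoe and Ryan~\cite{AMR18} solved the binary problem for
fixed $m$ and all sufficiently large $n$, using the hidden word statistics
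of~\cite{FSV06}. As for the maximum, the case of one deletion appears
in~\cite[Theorem~5.2.2]{A20} for $q=2$ and in~\cite{SSBY} for all $q$. Ma and
Zhang~\cite{MZ26} recently found the maximum for two binary deletions, again from
an explicit formula in the run lengths. We know of no earlier solution of
Problem~\ref{prob} that covers all lengths for any $k\ge3$.

The tools used here are old. Writing an embedding number as a sum of indicators,
one for each set of positions, is the starting point of~\cite{FSV06}. Pushing a
family toward zero one coordinate at a time is the compression, or shifting,
method of extremal set theory~\cite{EKR61,K66}. The fact that two overlapping
placements of a constant sequence never conflict is used
in~\cite[Theorem~IV.3]{AMR18} to maximize the leading term of a variance.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A proof without enumeration.} As in~\cite{ABC18}, we move step by
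step toward a constant sequence. The difference is that we modify the list of
deletion patterns of $\bfy$, and the intermediate lists need not belong to any
sequence. This freedom lets each step act on a single coordinate of $\bfx$, where
it reduces to the definition of convexity.
\item \textbf{All parameters.} Under uniform transmission, the proof solves
Problem~\ref{prob} for all $k,m\ge1$ and $q\ge2$. It also identifies the
minimizers of the R\'enyi entropy of every finite positive order.
\end{enumerate}

\section{Characterization of the Input Entropy}\label{sec:char}

Let $M$ be an array with $n$ columns and entries in $\Sigma_q\cup\{*\}$. A row of
$M$ \emph{matches} $\bfx\in\Sigma_q^n$ if it agrees with $\bfx$ wherever it does
not have a star. Let $\omega_M(\bfx)$ be the number of rows that match $\bfx$, and
let
\[
\W(M)\triangleq\sum_{\bfx\in\Sigma_q^n}\cF\bigl(\omega_M(\bfx)\bigr).
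\]
For $\bfy\in\Sigma_q^m$ and $n=m+k$, the array $M(\bfy)$ has one row for each
$k$-subset of $[n]$. This row has stars on the subset and spells $\bfy$ in the
other positions. By definition, $\omega_{M(\bfy)}(\bfx)=\omega_{\bfy}(\bfx)$. The
first lemma is Bayes' rule, as in~\cite{ABC18,SSBY}.

\begin{lemma}\label{lem:bayes}
Let $\bfy\in\Sigma_q^m$, $n=m+k$ and $N\triangleq\binom nk q^k$. Then
\[
\Hin{\Del{k}}(\bfy)=\log N-\frac{\W(M(\bfy))}{N}.
\]
\end{lemma}
\begin{IEEEproof}
Each of the $\binom nk$ rows of $M(\bfy)$ matches $q^k$ sequences, so
$\sum_{\bfx}\omega_{\bfy}(\bfx)=N$. Since the input is uniform, the probability
of $\bfx$ given $\bfy$ is proportional to $\omega_{\bfy}(\bfx)$, and hence equals
$\omega_{\bfy}(\bfx)/N$. The entropy of this distribution is the stated
expression.
\end{IEEEproof}

The second lemma is the classical inequality of Petrovi\'c, a special case of the
majorization inequality for convex functions~\cite{MOA11}.

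\begin{lemma}\label{lem:convex}
Let $s,c_1,\ldots,c_t\ge0$ and $c=c_1+\cdots+c_t$. Then
\[
\sum_{j=1}^t\cF(s+c_j)\le\cF(s+c)+(t-1)\cF(s),
\]
with equality if and only if at most one $c_j$ is positive.
\end{lemma}
\begin{IEEEproof}
The case $c=0$ is trivial. Otherwise, strict convexity gives
$\cF(s+c_j)\le\frac{c_j}{c}\cF(s+c)+\bigl(1-\frac{c_j}{c}\bigr)\cF(s)$, with
equality exactly when $c_j\in\{0,c\}$. Sum over $j$.
\end{IEEEproof}

\section{Extremum Values for $k=1$}\label{sec:one}

This section is not needed for the main theorem. Its results are
from~\cite{SSBY}, and its arguments are condensed versions of the ones given
there. Call a sequence \emph{skewed} if at most one of its runs is longer than
one, and \emph{balanced} if any two of its run lengths differ by at most one.

\begin{theorem}\label{thm:one}
Assume uniform transmission over $\Del{1}$, or over $\Ins{1}$ with $m\ge2$.
\begin{enumerate}
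\item Among the sequences in $\Sigma_q^m$ with a given number $R\in[m]$ of runs,
the input entropy is minimized exactly by the skewed sequences and maximized
exactly by the balanced ones.
\item Over all of $\Sigma_q^m$, it is maximized exactly by the sequences with $m$
runs. The maximum is $\log(nq)-\frac{2m}{nq}$ for $\Del{1}$, where $n=m+1$, and
$\log m$ for $\Ins{1}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $r_1,\ldots,r_R$ be the run lengths of $\bfy$. For $i<j$, deleting position
$i$ or position $j$ of a sequence $\bfz$ gives the same result if and only if
$z_i=\cdots=z_j$. Hence the sequences $\bfx\in\Sigma_q^{m+1}$ with
$\omega_{\bfy}(\bfx)\ge2$ are the $R$ sequences obtained by lengthening one run
of $\bfy$, and their embedding numbers are $r_j+1$. For the same reason, the
nonzero values of $\omega_{\bfx}(\bfy)$ over $\bfx\in\Sigma_q^{m-1}$ are
$r_1,\ldots,r_R$, so the posterior probabilities for $\Ins{1}$ are $r_j/m$. Thus
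\[
\Hin{\Del{1}}(\bfy)=\log(nq)-\frac{S_1}{nq},\qquad
\Hin{\Ins{1}}(\bfy)=\log m-\frac{S_0}{m},\qquad
\text{where } S_e\triangleq\sum_{j=1}^R\cF(r_j+e).
\]

Fix $R$ and $e\in\{0,1\}$. Lemma~\ref{lem:convex}, with $s=1+e$ and $c_j=r_j-1$,
shows that $S_e$ is largest exactly for the skewed sequences. If $r_i\ge r_j+2$,
moving one unit from $r_i$ to $r_j$ decreases $S_e$, by strict convexity. So
every minimizer of $S_e$ is balanced, and all balanced sequences give the same
value. This proves the first part.

For the second part, $\cF(r)\ge0$ and $\cF(r+1)\ge2r$ for integers $r\ge1$, in
both cases with equality if and only if $r=1$. The latter bound is
Lemma~\ref{lem:convex} with $s=c_1=\cdots=c_r=1$. Therefore $S_0\ge0$ and
$S_1\ge2m$, with equality if and only if $R=m$.
\end{IEEEproof}

\section{Minimum Values for All $k$}\label{sec:all}

\subsection{Minimum Input Entropy for the $k$-Deletion Channel}

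We now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $q\ge2$, $k,m\ge1$ and $n=m+k$. Under uniform transmission,
$\Hin{\Del{k}}(\bfy)$ is minimized over $\Sigma_q^m$ exactly by the constant
sequences, and the minimum is
\begin{equation}\label{eq:min}
\log\left(\binom nk q^k\right)
-\frac1{q^k}\sum_{j=0}^k\binom kj(q-1)^j\log\binom{n-j}{m}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
All constant sequences have the same input entropy, by symmetry. By
Lemma~\ref{lem:bayes}, we must show that $\W(M(\bfy))<\W(M(0^m))$ when $\bfy$ is
not constant. For $0\le i\le n$, let $M_i$ be obtained from $M(\bfy)$ by changing
every non-star entry in the first $i$ columns to $0$. Then $M_0=M(\bfy)$ and
$M_n=M(0^m)$.

\smallskip\noindent\textbf{No step decreases $\W$.}
Fix $i\in[n]$ and all symbols of $\bfx$ other than $x_i$. The arrays $M_{i-1}$
and $M_i$ differ only in column $i$, so the same rows match $\bfx$ outside
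position $i$ in both. Among these rows of $M_{i-1}$, let $s$ have a star in
column $i$ and let $c_a$ have the symbol $a$ there. As $x_i$ runs through
$\Sigma_q$, the numbers of rows that match $\bfx$ are
\[
(s+c_0,\ s+c_1,\ \ldots,\ s+c_{q-1})\ \text{ in }M_{i-1},
\qquad
\Bigl(s+\sum_a c_a,\ s,\ \ldots,\ s\Bigr)\ \text{ in }M_i.
\]
Apply Lemma~\ref{lem:convex} and sum over all choices of the fixed symbols. This
gives $\W(M_{i-1})\le\W(M_i)$, and the inequality is strict if some choice makes
two of the $c_a$ positive.

\smallskip\noindent\textbf{Some step increases $\W$.}
Let the last run of $\bfy$ begin at position $i$. As $\bfy$ is not constant,
$i\ge2$ and $a\triangleq y_{i-1}$ differs from $b\triangleq y_i=\cdots=y_m$. In
$M_{i-1}$, the rows $\bfy\,{*}^{k}$ and ${*}\,\bfy\,{*}^{k-1}$ of $M(\bfy)$ have
become
\[
\begin{array}{cc|c|ccc}
0   & 0^{i-2} & b & b^{m-i} & {*} & {*}^{k-1}\\
{*} & 0^{i-2} & a & b^{m-i} & b   & {*}^{k-1}
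\end{array}
\]
with column $i$ between the bars. Choose the fixed symbols of $\bfx$ to be $0$
before position $i$ and $b$ after it. Both rows then match $\bfx$ outside
position $i$, so $c_a,c_b\ge1$ and $\W(M_{i-1})<\W(M_i)$. It follows that
$\W(M_0)<\W(M_n)$.

\smallskip\noindent\textbf{The minimum value.}
There are $\binom nj(q-1)^j$ sequences $\bfx$ with exactly $j$ nonzero symbols.
Each has $\omega_{0^m}(\bfx)=\binom{n-j}{m}$, which is zero for $j>k$. Since
$\binom nj\binom{n-j}{m}=\binom nk\binom kj$, Lemma~\ref{lem:bayes}
gives~\eqref{eq:min}.
\end{IEEEproof}

For example, let $q=2$, $k=1$ and $\bfy=010$. The arrays are
\[
M_0=M_1=\begin{bmatrix}{*}&0&1&0\\0&{*}&1&0\\0&1&{*}&0\\0&1&0&{*}\end{bmatrix},
\qquad
M_2=\begin{bmatrix}{*}&0&1&0\\0&{*}&1&0\\0&0&{*}&0\\0&0&0&{*}\end{bmatrix},
\qquad
M_3=M_4=\begin{bmatrix}{*}&0&0&0\\0&{*}&0&0\\0&0&{*}&0\\0&0&0&{*}\end{bmatrix},
\]
and the values of $\W$ are $6<2+3\log3<8$. The rows of $M_2$ do not all spell the
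same sequence.

Setting $k=q=2$ in Theorem~\ref{thm:main} gives the theorem of Singhvi et al.

\begin{corollary}\label{cor:two}
Let $m\ge1$. Under uniform transmission, $\Hin{\Del{2}}(\bfy)$ is minimized over
$\Sigma_2^m$ exactly by $0^m$ and $1^m$, and the minimum is
\[
2+\frac34\log\binom{m+2}{2}-\frac12\log(m+1).
\]
\end{corollary}

\begin{remark}
The arXiv version of~\cite[Theorem~9]{SSBY} has $\binom m2$ in place of
$\binom{m+2}{2}$. This is a misprint. For $m=2$ it would give a value below $2$,
although every posterior probability for $\bfy=00$ is at most $6/24$. As a check
on~\eqref{eq:min}, for $q=2$, $n=8$ and $m=5$ it evaluates to $5.4649$ to four
decimal places, in agreement with~\cite[Table~I]{AMR18}.
\end{remark}

The comparison in the proof does not depend on the particular function $\cF$.
Recall that the R\'enyi entropy of order $\alpha\ne1$ of a distribution $p$ is
$\frac1{1-\alpha}\log\sum_{\bfx}p(\bfx)^\alpha$.

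\begin{corollary}
Let $q\ge2$, $k,m\ge1$ and $\alpha\in(0,1)\cup(1,\infty)$. Under uniform
transmission over $\Del{k}$, the R\'enyi entropy of order $\alpha$ of $X$ given
$Y=\bfy$ is minimized over $\Sigma_q^m$ exactly by the constant sequences.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:convex} and the first two steps of the proof of
Theorem~\ref{thm:main} use only that $\cF$ is strictly convex on $[0,\infty)$.
Replace $\cF(t)$ by $t^\alpha$ if $\alpha>1$, and by $-t^\alpha$ if $\alpha<1$.
\end{IEEEproof}

\subsection{Minimum Input Entropy for the $k$-Insertion Channel}

The one remaining extremal theorem of~\cite{SSBY} concerns insertions. As in
that work, it comes down to deciding when the output determines the input.

\begin{theorem}
Let $q\ge2$ and $1\le k<m$. Under uniform transmission, the minimum of
$\Hin{\Ins{k}}(\bfy)$ over $\Sigma_q^m$ is $0$, and it is attained exactly by the
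constant sequences.
\end{theorem}
\begin{IEEEproof}
The entropy is zero if and only if $\bfy$ has only one distinct subsequence of
length $m-k$. This holds when $\bfy$ is constant. Otherwise, $\bfy$ has a
nonconstant subsequence of length $m-k+1\ge2$. Deleting its first symbol and
deleting its last symbol give two different subsequences of length $m-k$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Under uniform transmission, the constant sequences are the only minimizers of the
input entropy of the $k$-deletion channel, for every $k\ge1$, every received
length and every alphabet. The reason is that making the deletion patterns agree
in one coordinate can only concentrate the posterior distribution.

\subsection{Future Work and Open Problems}

\begin{itemize}
\item \textbf{The maximum for $k\ge3$.} Compression moves only toward smaller
entropy, and it says nothing about the maximization half of the conjecture
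of~\cite{ARR15}. That half is known for $k\le2$~\cite{SSBY,MZ26}, and by
computation for $k=3$ and $m\le12$~\cite{MZ26}.
\item \textbf{A fixed number of runs.} Theorem~\ref{thm:one} finds the extremal
sequences with $R$ runs when $k=1$. Our intermediate arrays do not keep track of
runs, so the same question for larger $k$ needs a further idea.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{A20}
A.~Atashpendar, ``From information theory puzzles in deletion channels to
deniability in quantum cryptography,'' arXiv:2003.11663, 2020.

\bibitem{ABC18}
A.~Atashpendar, M.~Beunardeau, A.~Connolly, R.~G\'eraud, D.~Mestel, A.~W. Roscoe,
and P.~Y.~A. Ryan, ``From clustering supersequences to entropy minimizing
subsequences for single and double deletions,'' arXiv:1802.00703, 2018.

\bibitem{AMR18}
A.~Atashpendar, D.~Mestel, A.~W. Roscoe, and P.~Y.~A. Ryan, ``A proof of entropy
minimization for outputs in deletion channels via hidden word statistics,''
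arXiv:1807.11609, 2018.

\bibitem{ARR15}
A.~Atashpendar, A.~W. Roscoe, and P.~Y.~A. Ryan, ``Information leakage due to
revealing randomly selected bits,'' in \emph{Security Protocols XXIII}. Springer,
2015, pp.~325--341.

\bibitem{EKR61}
P.~Erd\H{o}s, C.~Ko, and R.~Rado, ``Intersection theorems for systems of finite
sets,'' \emph{Quart. J. Math. Oxford}, vol.~12, pp.~313--320, 1961.

\bibitem{FSV06}
P.~Flajolet, W.~Szpankowski, and B.~Vall\'ee, ``Hidden word statistics,''
\emph{J. ACM}, vol.~53, no.~1, pp.~147--183, 2006.

\bibitem{K66}
D.~J. Kleitman, ``On a combinatorial conjecture of Erd\H{o}s,''
\emph{J. Combin. Theory}, vol.~1, pp.~209--214, 1966.

\bibitem{MZ26}
H.~Ma and W.~Zhang, ``Maximal input entropy for binary two-deletion and
two-insertion channels,'' arXiv:2611.01064, 2026.

\bibitem{MOA11}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd~ed. Springer, 2011.

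\bibitem{M09}
M.~Mitzenmacher, ``A survey of results for deletion channels and related
synchronization channels,'' \emph{Probab. Surveys}, vol.~6, pp.~1--33, 2009.

\bibitem{SSBY}
S.~Singhvi, O.~Sabary, D.~Bar-Lev, and E.~Yaakobi, ``Conditional entropies of
$k$-deletion/insertion channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~71,
no.~9, pp.~6503--6516, 2025. Theorem numbers refer to arXiv:2407.10026.

\end{thebibliography}

\end{document}
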